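# The optimal convergence condition for the Newton method under a centered continuity assumption, and its dependence on the space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semilocal convergence of the Newton method is studied when the continuous derivative $F'(x)$ is controlled only by a continuity measure centered at the initial point. Comparing the Newton iterates with those of the modified Newton method, we obtain a convergence condition and error bounds which improve the theorem of Dubin. For every strictly increasing measure, the resulting threshold for the first step is optimal: above it the method fails for a smooth mapping of a normed plane. The error bounds are sharp as well. The threshold turns out to depend on the space, and for the real line we find it in closed form. In the center-Lipschitz case, the condition $l_0\eta\le 3-2\sqrt2\approx0.1716$ is replaced by $l_0\eta\le h_*=0.2674\ldots$, which is necessary and sufficient for convergence to be guaranteed in all Banach spaces. The optimal constant is $5/18=0.2777\ldots$ on the line, and it lies in $[0.276,\,5/18)$ in every Hilbert space of dimension at least two.

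**Keywords:** Newton method, Banach space, Hilbert space, center-Lipschitz condition, majorization technique, optimal convergence conditions.

## 1 Introduction

Let $X,Y$ be nonzero real Banach spaces and let $F:D_F\subseteq X\to Y$ be continuously Fréchet differentiable on an open set. The Newton method for the equation $F(x)=0$ is the iteration

$$x_{k+1}=x_k-(F'(x_k))^{-1}F(x_k),\qquad k\ge0.\tag{1-1}$$

The Newton-Kantorovich (NK) theorem [1],[2] guarantees its convergence when $l\eta\le1/2$. Here $\eta$ bounds the first step and $l$ is the affine-invariant Lipschitz constant of $F'$. The constant $1/2$ cannot be increased.

A weaker assumption is to bound only the difference $F'(x)-F'(x_0)$. Convergence theorems of this kind are due to Argyros [3],[4], to Gutiérrez and Hernández [5], and to Gutiérrez, Magreñán and Romero [6]. Dubin [7] improved the conditions of [3],[4] for a general centered measure by putting the majorizing recurrence into a «first integral» form. These conditions are sufficient, and the question arises how far they can be relaxed.

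We answer this question. The usual majorization estimates $\|x_k-x_0\|$ by the sum of all previous steps. This is wasteful, because the steps contract most slowly when the iterates oscillate, and oscillating iterates do not drift away. We estimate instead the distance from $x_k$ to the $k$-th iterate of the modified Newton method. That iterate is used only in the proof, so the algorithm (1-1) is unchanged. A construction in the plane with the sum norm shows that the resulting condition is optimal. Separate arguments then go beyond this condition on the line and in Hilbert spaces.

## 2 Optimal convergence theorem

### 2.1 Two-sequence form of the recurrence relations

Fix $\eta>0$, $R>0$ and a continuous non-decreasing function $\omega$ on $[0,R]$ with $\omega(0)=0$. Put

$$\varphi(t)=\eta+\int_0^t\omega(s)\,ds .$$

Starting from $m_0=r_0=0$, define

$$m_{k+1}=\varphi(m_k),\qquad r_{k+1}=\varphi(r_k)+\omega(r_k)\,(r_{k+1}+r_k-2m_k).\tag{2-1}$$

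The second relation is a linear equation for $r_{k+1}$. The recursion is continued as long as $r_k\le R$ and $\omega(r_k)<1$. We write

$$\mu_k=m_{k+1}-m_k,\qquad \delta_k=r_k-m_k,\qquad d_k=r_{k+1}+r_k-2m_k=\delta_k+\mu_k+\delta_{k+1}.$$

Then $\mu_0=\eta$, $\delta_0=0$, $\mu_{k+1}=\int_{m_k}^{m_k+\mu_k}\omega$, and

$$\delta_{k+1}=H_k(\delta_k),\qquad H_k(a)=\frac{\int_{m_k}^{m_k+a}\omega+\omega(m_k+a)(a+\mu_k)}{1-\omega(m_k+a)}.\tag{2-2}$$

The last expression is non-decreasing in $a$, $m_k$ and $\mu_k$. By induction, $m_k,\mu_k,\delta_k$ are non-negative, continuous and non-decreasing functions of $\eta$. Our convergence condition is

$$r_k\le R\ \text{ and }\ \omega(r_k)<1\ \text{ for all }k,\qquad \delta_k\to0.\tag{C}$$

If (C) holds for some $\eta$, it holds for all smaller values. Let $\eta_*=\eta_*(\omega,R)$ be the supremum of the values for which it holds.

If $\varphi$ has a fixed point in $[0,R]$, then $m_k$ increases to the minimal fixed point $m_*$. This is the case under (C), since $m_k\le r_k\le R$. We then put

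$$E_k=r_k+m_*-2m_k=\delta_k+(m_*-m_k).$$

### 2.2 Statement of the theorems

**The set $\Upsilon$.** The operator $F:D_F\subseteq X\to Y$ is continuously differentiable, the closed ball $\bar B(x_0,R)$ lies in $D_F$, the operator $F'(x_0)$ has a bounded inverse, and for all $x\in\bar B(x_0,R)$

$$\|(F'(x_0))^{-1}F(x_0)\|\le\eta,\qquad \|(F'(x_0))^{-1}(F'(x)-F'(x_0))\|\le\omega(\|x-x_0\|).$$

**Theorem 1.**

(a) Under $\Upsilon$ and (C), the Newton sequence is well-defined and converges superlinearly to a solution $x_*$ of $F(x)=0$. This solution lies in $\bar B(x_0,m_*)$ and is unique there. For all $k\ge0$,

$$\|x_k-x_0\|\le r_k,\qquad \|x_{k+1}-x_k\|\le d_k,\qquad \|x_k-x_*\|\le E_k.\tag{2-3}$$

(b) Condition (C) holds if $m_*$ exists and, for a single index $n$ for which $r_n$ is defined,

$$m_*+E_n\le R,\qquad 2\omega(m_*+E_n)+\int_0^1\omega(m_*+\tau E_n)\,d\tau<1.\tag{2-4}$$

If $\omega$ is strictly increasing, such an index exists for every $\eta<\eta_*$.

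The choice $n=1$, where $E_1=m_*-\eta$, gives a sufficient condition which involves only the fixed point of $\varphi$. It holds for small $\eta$, so $\eta_*>0$.

For a given space $X$, let $\eta_X$ be the supremum of those $\eta$ for which $\Upsilon$ implies that the Newton sequence is well-defined and converges to a solution. By Theorem 1, $\eta_X\ge\eta_*$. Let $\ell_1^n$ denote $\mathbb R^n$ with the sum norm.

**Theorem 2.** Let $\omega$ be strictly increasing.

(a) For every $\eta>\eta_*$ there is a $C^\infty$ mapping $F:\ell_1^2\to\ell_1^2$ satisfying $\Upsilon$ for which the method fails. Either the Newton sequence reaches a point where $F\neq0$ and $F'$ is singular, or it enters a cycle of length at least two. Moreover, $\eta_X=\eta_*$ whenever $X$ has a subspace isometric to $\ell_1^2$.

(b) If (C) holds, then for all $N\ge1$ and $\varepsilon>0$ there is a $C^\infty$ mapping of $\ell_1^{N+1}$ satisfying $\Upsilon$ for which all three bounds (2-3) are attained to within $\varepsilon$ for all $k\le N$.

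(c) Let $\rho=\max\{t\le R:\omega(t)\le1/3\}$. For every $X$,

$$\eta_X\le\eta_{\mathbb R}=\rho-\int_0^\rho\omega .$$

On the line, convergence holds also for $\eta=\eta_{\mathbb R}$.

Part (a) covers $C[0,1]$, $L^1[0,1]$, and $\mathbb R^n$ ($n\ge2$) with the sum or the maximum norm.

### 2.3 Proof of Theorem 1

Translate so that $x_0=0$, and put $G(x)=x-(F'(0))^{-1}F(x)$. Then $\|G(0)\|\le\eta$ and $\|G'(x)\|\le\omega(\|x\|)$ on $\bar B(0,R)$. The derivative $F'(x)$ is invertible when $\|G'(x)\|<1$, and (1-1) takes the form

$$x_{k+1}=G(x_k)+G'(x_k)(x_{k+1}-x_k).\tag{2-5}$$

Integration along a segment gives

$$\|G(y)-G(x)\|\le\int_s^{s+t}\omega\qquad\text{if }\ \|x\|\le s,\ \ \|y-x\|\le t,\ \ s+t\le R.\tag{2-6}$$

The modified Newton sequence is $z_0=0$, $z_{k+1}=G(z_k)$. Its majorization goes back to Kantorovich [1]; see [4],[8] for centered measures. Whenever $m_*$ exists, induction with (2-6) gives $\|z_k\|\le m_k$ and $\|z_{k+1}-z_k\|\le\mu_k$. Hence $z_k$ converges to a fixed point $x_*$ of $G$, and $\|x_*-z_k\|\le m_*-m_k$.

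*Part (a).* Put $a_k=\|x_k-z_k\|$. Suppose that $x_k$ is defined and $a_k\le\delta_k$, as is true for $k=0$. Then $\|x_k\|\le m_k+a_k\le r_k$, so $x_{k+1}$ is defined. By (2-5),

$$x_{k+1}-z_{k+1}=G(x_k)-G(z_k)+G'(x_k)\big[(x_{k+1}-z_{k+1})+(z_{k+1}-z_k)-(x_k-z_k)\big].\tag{2-7}$$

Taking norms and using (2-6), we obtain

$$a_{k+1}\le H_k(a_k)\le H_k(\delta_k)=\delta_{k+1}.\tag{2-8}$$

Thus $a_k\le\delta_k$ for all $k$. The bounds (2-3) follow from the triangle inequality, and $E_k\to0$ by (C).

Next, (C) implies

$$\omega(m_*)\le1/3.\tag{2-9}$$

Indeed, if $\omega(\eta)=0$, then $m_*=\eta$. Otherwise all $\mu_k$ are positive, and so $\delta_k>0$ for $k\ge2$. By (2-2), $\delta_{k+1}\ge2\omega(m_k)\delta_k/(1-\omega(m_k))$. If $\omega(m_*)>1/3$, then $\delta_k$ eventually increases, contrary to (C).

By (2-9), $G$ has Lipschitz constant at most $1/3$ on $\bar B(0,m_*)$, which gives uniqueness. The continuity of $G'$ gives

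$$x_{k+1}-x_*=(I-G'(x_k))^{-1}\big[G(x_k)-G(x_*)-G'(x_k)(x_k-x_*)\big]=o(\|x_k-x_*\|).$$

*Part (b).* Let $k\ge n$ and $E_k\le E_n$. Since $r_k\le m_*+E_k$, the number $r_{k+1}$ is defined. Also $d_k\le E_k+E_{k+1}$. The intervals $[m_k,r_k]$ and $[m_k,m_*]$ have total length $E_k$, and they can be shifted to the right so as to fill $[m_*,m_*+E_k]$. Therefore

$$E_{k+1}=\int_{m_k}^{r_k}\omega+\int_{m_k}^{m_*}\omega+\omega(r_k)d_k\le\int_{m_*}^{m_*+E_k}\omega+\omega(m_*+E_k)(E_k+E_{k+1}).$$

It follows that

$$E_{k+1}\le qE_k,\qquad q=\frac{\omega(m_*+E_n)+\int_0^1\omega(m_*+\tau E_n)\,d\tau}{1-\omega(m_*+E_n)}<1.$$

Induction gives (C).

Finally, let $\omega$ be strictly increasing and let $\eta<\tilde\eta<\eta_*$. Then $m_*(\eta)<m_*(\tilde\eta)\le R$, and (2-9) for $\tilde\eta$ gives $\omega(m_*(\eta))<1/3$. As $E_n\to0$, condition (2-4) holds for large $n$. ∎

### 2.4 Proof of Theorem 2

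Extend $\omega$ to a continuous strictly increasing function on $[0,\infty)$. The extension is at our disposal, since it does not enter $\Upsilon$.

Call a mapping $G$ of a finite-dimensional normed space into itself a *model* if it is $\omega(t)$-Lipschitz on $\bar B(0,t)$ for every $t$. Equivalently, $G$ is locally Lipschitz and $\|G'(x)\|\le\omega(\|x\|)$ almost everywhere. The following lemma uses the standard logarithmic cut-off to prescribe the derivative at finitely many points.

**Lemma.** Let $G$ be a model, let $\lambda>1$, and let $p_0=0,p_1,\dots,p_N$ be distinct points. Let $A_j$ be linear operators with $A_0=0$ and $\|A_j\|<\omega(\lambda\|p_j\|)$ for $j\ge1$. Then there is a $C^\infty$ model $\hat G$ with

$$\hat G(\lambda p_j)=\lambda G(p_j),\qquad \hat G'(\lambda p_j)=A_j,\qquad 0\le j\le N.$$

*Proof.* For $\sigma>0$ let $\pi(x)=(1-\sigma/\|x\|)^+x$, with $\pi(0)=0$. This map is 1-Lipschitz. Indeed, it vanishes on $\bar B(0,\sigma)$, and almost everywhere outside this ball

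$$\pi'(x)h=\Big(1-\frac{\sigma}{\|x\|}\Big)h+\frac{\sigma}{\|x\|}\,f(h)\frac{x}{\|x\|},$$

where $f$ is the derivative of the norm at $x$ and $\|f\|=1$. Let $G_\sigma$ be the convolution of $G\circ\pi$ with a smooth probability density supported in $\bar B(0,\sigma/2)$. Since $\|\pi(x)\|=(\|x\|-\sigma)^+$, the map $G_\sigma$ is a smooth model. It equals $G(0)$ near $0$, and $G_\sigma\to G$ locally uniformly as $\sigma\to0$.

Choose $\varepsilon>0$ so small that the balls $\bar B(p_j,\varepsilon)$, $0\le j\le N$, are disjoint and, for $j\ge1$,

$$(1+2\varepsilon)c_j<\omega\big(\lambda(\|p_j\|-\varepsilon)\big),\qquad c_j=\max\{\|A_j\|,\ \omega(\|p_j\|+\varepsilon)\}.$$

Take a smooth function $\chi$ with values in $[0,1]$, equal to 1 near $0$, supported in the open ball $B(0,\varepsilon)$, and such that $\|y\|\,\|\chi'(y)\|\le\varepsilon$. For instance, take $\chi(y)=\theta(\tau\log|y|)$, where $|\cdot|$ is a Euclidean norm, $\theta$ is smooth and monotone, $\theta=1$ on $(-\infty,-2]$, $\theta=0$ on $[-1,\infty)$, and $\tau>0$ is small. Put $L_j(x)=G(p_j)+A_j(x-p_j)$ and

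$$\tilde G(x)=G_\sigma(x)+\sum_{j=1}^N\chi(x-p_j)\big(L_j(x)-G_\sigma(x)\big).$$

On $\bar B(p_j,\varepsilon)$, $j\ge1$, we have $\|L_j(x)-G(x)\|\le2c_j\|x-p_j\|$, and hence

$$\|\tilde G'(x)\|\le(1+2\varepsilon)c_j+\|G_\sigma(x)-G(x)\|\sup\|\chi'\| .$$

Outside these balls $\tilde G=G_\sigma$. So, for small $\sigma$, the bound $\|\tilde G'(x)\|\le\omega(\lambda\|x\|)$ holds everywhere. Take $\hat G(x)=\lambda\tilde G(x/\lambda)$. ∎

The mapping $F=I-\hat G$ satisfies $\Upsilon$ with $x_0=0$ and $\eta=\lambda\|G(0)\|$. To steer its Newton sequence, put

$$\nu(p,q)=\frac{\|q-G(p)\|}{\|q-p\|},\qquad p\ne q.$$

By the Hahn-Banach theorem there is an operator $A$ of norm $\nu(p,q)$ with $A(q-p)=q-G(p)$. Suppose that $A$ is prescribed at $p$ in the Lemma and that $I-A$ is invertible. Then (2-5) shows that the Newton step from $\lambda p$ leads to $\lambda q$. We call the step $p\to q$ *admissible* if $\nu(p,q)\le\omega(\|p\|)$. The operator of an admissible step satisfies the hypothesis of the Lemma for every $\lambda>1$.

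In the three constructions below, $\varphi$ and the scalar sequences are computed with $\eta'=\eta/\lambda$ in place of $\eta$. With the extended $\omega$, the sequence $m_k$ is defined for all $k$ and is strictly increasing.

*Part (a).* Choose $\lambda>1$ with $\eta'>\eta_*$, so that (C) fails for $\eta'$. Let $e_k=(1,0)$ for odd $k$ and $e_k=(0,1)$ for even $k$. The points

$$z_0=0,\qquad z_k=z_{k-1}+\mu_{k-1}e_k$$

are the vertices of a staircase. For $t\ge0$, let $b(t)$ be the ordinate of the horizontal edge over the abscissa $t$, the edges being closed on the left and open on the right. Put $b(t)=\infty$ if there is no such edge. For $u,v\ge0$ define

$$Q(u,v)=\int_0^u\omega\big(t+\min\{v,b(t)\}\big)\,dt,\qquad G(u,v)=\big(\varphi(u+v)-Q(u,v),\ Q(u,v)\big),$$

and set $G(u,v)=G(u^+,v^+)$ elsewhere.

Clearly $0\le\partial_uQ\le\omega(u+v)$. For $0\le v<v'$,

$$0\le Q(u,v')-Q(u,v)\le\int_0^u\big(\omega(t+v')-\omega(t+v)\big)dt\le\varphi(u+v')-\varphi(u+v).$$

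So both components of $G$ are non-decreasing in each variable, and their sum is $\varphi(u^++v^+)$. Hence $G$ is locally Lipschitz, and the columns of its Jacobian are non-negative with sums at most $\omega(u^++v^+)$. Thus $G$ is a model on $\ell_1^2$.

We claim that

$$G(z_{k-1}+te_k)=z_k+\big(\varphi(m_{k-1}+t)-m_k\big)e_{k+1},\qquad t\ge0,\ k\ge1.\tag{2-10}$$

We have $G(z_0)=z_1$. Suppose that $G(z_{k-1})=z_k$, and write $z_{k-1}=(u,v)$. If $k$ is odd, then $b\ge v$ on $[u,\infty)$, so the first component of $G$ is constant on the ray. If $k$ is even, then $b\le v$ on $[0,u)$, so the second component is constant on it. Since the sum of the components is $\varphi(m_{k-1}+t)$, this proves (2-10) for this $k$. Taking $t=\mu_{k-1}$ gives $G(z_k)=z_{k+1}$, which completes the induction.

As long as $r_k$ is defined, put $p_k=z_k+\delta_ke_k$. Then

$$G(p_k)=z_k+(\varphi(r_k)-m_k)e_{k+1},\qquad p_{k+1}=z_k+(r_{k+1}-m_k)e_{k+1}.$$

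By (2-1),

$$\|p_k\|=r_k,\qquad \|p_{k+1}-p_k\|=d_k,\qquad \nu(p_k,p_{k+1})=\omega(r_k).\tag{2-11}$$

So all these steps are admissible. No $p_k$ is a fixed point, because $\varphi(r_k)>m_k$. The points are distinct: for $j<k$, the coordinate of $p_k$ in the direction $e_{j+1}$ exceeds that of $p_j$ by at least $\mu_j$.

Condition (C) can fail in two ways. Suppose first that there is a least $N$ with $r_N>R$ or $\omega(r_N)\ge1$. The numbers $r_0,\dots,r_N$ do not depend on the extension of $\omega$, so we may choose the extension with $\omega(r_N)\ge1$. Apply the Lemma with the operators of the steps $p_0\to\dots\to p_N$ and with $A_N=I$. The Newton sequence reaches $\lambda p_N$, where $F'=0$ and $F\ne0$.

Otherwise all $r_k$ are defined and at most $R$, but $d_k\ge\delta_k\ge c>0$ for infinitely many $k$. By compactness, for each $\varepsilon\in(0,c)$ there are two such indices $i<N$ with $\|p_{i+1}-p_{N+1}\|<\varepsilon$. Then $p_{i+1}\ne p_N$, and

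$$\nu(p_N,p_{i+1})\le\frac{\omega(r_N)d_N+\varepsilon}{d_N-\varepsilon}\le\omega(r_N)+\frac{2\varepsilon}{c-\varepsilon}.$$

For small $\varepsilon$ this is less than $\omega(\lambda r_N)$, because $\omega(\lambda t)-\omega(t)$ has a positive minimum on $[\eta',R]$. Apply the Lemma to the steps $p_0\to\dots\to p_N\to p_{i+1}$. Either $F'(\lambda p_N)$ is singular, or the Newton sequence enters a cycle of length $N-i\ge2$.

To pass to other spaces, let $P$ be a norm-one projection of $X$ onto a subspace $X_0$, and let $I-\hat G$ be an example on $X_0$ produced by the Lemma. Then $I-\hat G\circ P$ satisfies $\Upsilon$ on $X$ and has the same Newton sequence, including any breakdown. The plane $\ell_1^2$ is isometric to the plane with the maximum norm. Extending the two coordinate functionals of the latter by the Hahn-Banach theorem gives a norm-one projection onto any isometric copy.

*Part (b).* Let $n=N+1$. Now let $e_1,\dots,e_n$ be the standard basis of $\ell_1^n$, and put $e_{n+1}=e_n$. Let $S_j(x)$ be the sum of the positive parts of the first $j$ coordinates of $x$, with $S_0=0$, and define

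$$G(x)=\eta'e_1+\sum_{j=1}^n\big(\varphi(S_j(x))-\varphi(S_{j-1}(x))\big)e_{j+1}.$$

Since $\varphi$ is increasing and convex, the components are non-decreasing in each variable. Their sum is $\varphi(S_n)$. As above, $G$ is a model.

Define $z_k$ and $p_k$ as before. Substitution gives (2-10) for $k\le n$, and hence (2-11) for $k\le N$. The point $z_*=z_N+(m_*-m_N)e_n$ is fixed by $G$, and $\|p_k-z_*\|=E_k$ for $k\le N$.

Apply the Lemma to $p_0,\dots,p_N,z_*$, with the operators of the steps $p_k\to p_{k+1}$ and with $A=0$ at $z_*$. The inequality $\lambda\varphi_{\eta'}(t/\lambda)\le\varphi_\eta(t)$ gives $\|\lambda z_*\|=\lambda m_*(\eta')\le m_*(\eta)$. So $\lambda z_*$ is the solution $x_*$ of Theorem 1, and the three distances in (2-3) equal $\lambda r_k(\eta')$, $\lambda d_k(\eta')$ and $\lambda E_k(\eta')$. Let $\lambda\downarrow1$. The functions $r_k,m_k$ are continuous in $\eta$, and $m_*=\sup_k m_k$ is left-continuous, which proves the claim.

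*Part (c).* Let $\eta>\rho-\int_0^\rho\omega$, and choose $\lambda>1$ so that $\eta'$ satisfies the same inequality. Then $\varphi(t)>t$ on $[0,\rho]$, so there is a least $n$ with $m_n>\rho$. Choosing the extension suitably if $m_n>R$, we have $\omega(m_n)\ge1/3$. Therefore

$$G(x)=\varphi(x^+)\quad(x\le m_n),\qquad G(x)=m_{n+1}-\tfrac13(x-m_n)\quad(x>m_n)$$

is a model on $\mathbb R$. In the chain

$$0\to m_1\to\dots\to m_n\to m_n+\tfrac32\mu_n\to m_n$$

the last two steps have $\nu=1/3$ and the others have $\nu=0$. The Lemma produces a cycle. Every line in $X$ is the range of a norm-one projection, so $\eta_X\le\rho-\int_0^\rho\omega$. Cycles of length two play the same role for the optimal radius of local convergence; see [9].

Conversely, let $X=\mathbb R$ and $\eta\le\rho-\int_0^\rho\omega$, and compute $\varphi$ with $\eta$ again. Then $m_*\le\rho$, so the solution $x_*$ of Section 2.3 exists. By reflection we may assume $x_*\ge0$. Put $t_k=|x_k-x_*|$. Suppose that $x_k\in[0,m_*]$ and $t_k\le x_*$, as is true for $k=0$. From (2-5),

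$$t_{k+1}\le\int_{\rho-t_k}^{\rho}\omega+\tfrac13(t_k+t_{k+1}).\tag{2-12}$$

Hence $t_{k+1}\le t_k\le x_*$, and so $x_{k+1}\ge0$. If $x_{k+1}>m_*$, then (2-5) and the convexity of $\varphi$ give

$$x_{k+1}\le\varphi(x_k)+\omega(x_k)(x_{k+1}-x_k)\le m_*+\omega(x_k)(x_{k+1}-m_*),$$

which is impossible. So the induction continues, and $t_k$ decreases to a limit $t$. By (2-12), $t/3\le\int_{\rho-t}^\rho\omega$. Since $\omega<1/3$ on $[0,\rho)$, we get $t=0$. ∎

## 3 Application to the case of the center-Lipschitz operator $F'(x)$

Let $\omega(t)=l_0t$ and $l_0R\ge0.36$. Write $h_*=l_0\eta_*$ and $h_X=l_0\eta_X$.

**Theorem 3.**

(a) The number $h_*$ is an absolute constant, and $0.2674<h_*<0.2675$. The set $\Upsilon$ guarantees convergence in all Banach spaces if and only if $l_0\eta\le h_*$.

(b) If $X$ is a Hilbert space, convergence is guaranteed for $l_0\eta\le0.276$. If also $\dim X\ge2$, then $h_X<5/18$.

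(c) If $X=\mathbb R$, convergence is guaranteed if and only if $l_0\eta\le5/18$.

Part (c) is Theorem 2(c). For the other parts, rescale the norm so that $l_0=1$, and keep the notation of Section 2.3.

### 3.1 Banach spaces

Let $0.2674\le\eta\le0.2675$. The relations (2-1) become

$$m_{k+1}=\eta+\tfrac12m_k^2,\qquad r_{k+1}=\frac{\eta+\frac32r_k^2-2m_kr_k}{1-r_k}.$$

Here $m_*=1-\sqrt{1-2\eta}$. Put $\bar r=(2-m_*)/5$, so that $m_*<\bar r<0.337$. A direct calculation gives

$$(1-r_k)(r_{k+1}-r_k)=\tfrac52(r_k-m_*)(r_k-\bar r)+2r_k(m_*-m_k).$$

Thus, once $r_k$ exceeds $\bar r$, it keeps increasing as long as it is defined. Together with (2-4), this gives two tests:

$$r_n>\bar r\ \Longrightarrow\ \text{(C) fails};\qquad r_n+2(m_*-m_n)<\bar r\ \Longrightarrow\ \text{(C) holds}.\tag{3-1}$$

In particular, the validity of (C) does not depend on $R\ge0.36$. The first values, rounded to six decimals, are as follows.

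| $k$ | $m_k$, $\eta=0.2674$ | $r_k$, $\eta=0.2674$ | $m_k$, $\eta=0.2675$ | $r_k$, $\eta=0.2675$ |
|---|---|---|---|---|
| 2 | 0.303151 | 0.316201 | 0.303278 | 0.316344 |
| 3 | 0.313350 | 0.330011 | 0.313489 | 0.330180 |
| 4 | 0.316494 | 0.334248 | 0.316638 | 0.334438 |
| 5 | 0.317484 | 0.335571 | 0.317630 | 0.335779 |
| 6 | 0.317798 | 0.335980 | 0.317944 | 0.336205 |
| 7 | | | 0.318044 | 0.336341 |
| 8 | | | 0.318076 | 0.336386 |
| 9 | | | 0.318086 | 0.336401 |

For $\eta=0.2674$ we have $m_*\approx0.317944$ and $r_6+2(m_*-m_6)<0.3363<\bar r\approx0.336411$. For $\eta=0.2675$ we have $r_9>0.33639>\bar r\approx0.336382$. Both tests are strict inequalities between continuous functions of $\eta$, so $0.2674<h_*<0.2675$.

By Theorems 1 and 2, only the endpoint $\eta=h_*$ remains. Neither test can hold there, since it would persist for nearby $\eta$. Hence

$$r_n\le\bar r\le r_n+2(m_*-m_n)\quad\text{for all }n,$$

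and $\delta_n\to\bar\delta=\bar r-m_*>0$. The Newton sequence is still well-defined and satisfies (2-8). We show that the continuity of $G'$ forces $a_k\to0$.

First, $a_3<\delta_3$. Suppose that $a_3=\delta_3$, and let $f$ be a norm-one functional with $f(x_3-z_3)=\delta_3$. Put $w=x_2-z_2$ and $g(\tau)=f(G'(z_2+\tau w)w)$. The function $g$ is continuous, and $|g(\tau)|\le(m_2+\tau\delta_2)\delta_2$ on $[0,1]$. By (2-7),

$$\delta_3\le\int_0^1g(\tau)\,d\tau-g(1)+r_2(\delta_3+\mu_2).$$

On the other hand, (2-2) gives

$$\delta_3=\int_0^1(m_2+\tau\delta_2)\delta_2\,d\tau+r_2\delta_2+r_2(\delta_3+\mu_2).$$

So $g(\tau)=(m_2+\tau\delta_2)\delta_2$ on $[0,1]$, and also $g(1)=-r_2\delta_2$. This is impossible because $\delta_2>0$. Since each $H_k$ is strictly increasing, it follows that $a_k<\delta_k$ for all $k\ge3$.

The functions $H_k$ converge, together with their derivatives, uniformly on a neighborhood of $[0,\bar\delta]$ to

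$$H(a)=a\,\frac{2m_*+\frac32a}{1-m_*-a}.$$

We have $H(a)<a$ on $(0,\bar\delta)$ and $H'(\bar\delta)>1$. If $a_k\to\bar\delta$, then for large $k$

$$\delta_{k+1}-a_{k+1}\ge H_k(\delta_k)-H_k(a_k)\ge\delta_k-a_k>0,$$

which contradicts $\delta_k-a_k\to0$. So we can choose $c$ with $\liminf a_k<c<\bar\delta$. For large $k$ we have $H_k(c)<c$, and hence $a_k\le c$ eventually. The number $a=\limsup a_k\le c$ satisfies $a\le H(a)$, so $a=0$. Thus $x_k\to x_*$, which proves part (a). ∎

### 3.2 Hilbert spaces

*Convergence.* Since $\eta$ is only an upper bound, we may take $\eta=0.276$. The solution $x_*$ of Section 2.3 exists, and $\|x_*\|\le m_*<m:=0.3307$.

We first estimate $\|x_2-x_*\|$. Put $b=z_2-z_1$, $w=x_2-z_2$ and $c=x_*-z_2$. Since $x_1=z_1$, we have $w=G'(z_1)(w+b)$ and $c=G(x_*)-G(z_1)$. With $\beta=0.304>(\eta+m)/2$, this gives

$$\|b\|\le\eta^2/2,\qquad \|w\|\le\eta\|w+b\|,\qquad \|c\|\le\beta\|c+b\|.$$

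In a Hilbert space, for $0<\gamma<1$, the inequality $\|y\|\le\gamma\|y+b\|$ describes the ball with center $\gamma^2b/(1-\gamma^2)$ and radius $\gamma\|b\|/(1-\gamma^2)$. Adding the two radii and the distance between the two centers, we obtain

$$\|x_2-x_*\|=\|w-c\|\le\Big(\frac{\beta}{1-\beta}+\frac{\eta}{1+\eta}\Big)\frac{\eta^2}2<0.025.\tag{3-2}$$

If an iterate equals $x_*$, the sequence is stationary from then on, so assume that this does not occur. The error need not decrease at each step, and we use a quantity which also records its direction:

$$y_k=x_k-x_*,\quad t_k=\|y_k\|,\quad \alpha_k=\frac{\langle y_k,x_*\rangle}{m\,t_k}\in[-1,1],\quad U_k=\frac1{t_k}-\kappa\alpha_k,\quad \kappa=\frac5{8m}<1.89.$$

We claim that if $t_k\le0.028$, then $x_{k+1}$ is defined and

$$U_{k+1}\ge U_k+0.03.\tag{3-3}$$

Omit the index $k$, and mark the index $k+1$ by a prime. For $0\le\tau\le1$,

$$\|x_*+\tau y\|\le\frac{m^2+\|x_*+\tau y\|^2}{2m}\le m+\tau\alpha t+\frac{\tau^2t^2}{2m}.$$

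Let $s$ be the value of the right side at $\tau=1$, let $\bar s$ be its mean over $[0,1]$, and let $D=s+\bar s$. Thus

$$s=m+\alpha t+\frac{t^2}{2m},\qquad \bar s=m+\frac{\alpha t}2+\frac{t^2}{6m},\qquad D=2m+\frac32\alpha t+\frac{2t^2}{3m}.$$

For $t\le0.028$ we have $0.3<s<0.36$, $D<0.705$ and $D/(2s)\le1+t/(4s)<1.024$. In particular, the segment from $x_*$ to $x_k$ lies in $\bar B(0,R)$, and $x_{k+1}$ is defined. By (2-5),

$$t'\le\bar s\,t+s\|y'-y\|.\tag{3-4}$$

This implies $t'\le Dt/(1-s)<1.102\,t$. Put $\xi=\alpha+\alpha'$. Since $\|y/t+y'/t'\|\ge|\xi|$,

$$\|y'-y\|=\sqrt{(t+t')^2-tt'\,\|y/t+y'/t'\|^2}\le t+t'-\frac{tt'\xi^2}{2(t+t')}.$$

Insert this in (3-4) and divide by $tt'$:

$$\frac D{t'}\ge\frac{1-s}t+\frac{s\xi^2}{2(t+t')}.$$

Using $\alpha'-\alpha=\xi-2\alpha$ and $4\kappa m=5/2$, we find

$$D(U'-U)\ge\frac{1-3m}t-\frac{7t}{6m}+2\kappa\alpha(D-2m)+\Big[\frac{s\xi^2}{2(t+t')}-\kappa D\xi\Big].$$

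Here $1-3m=0.0079$ and $7/(6m)<3.53$. The third term equals $3\kappa\alpha^2t+4\kappa\alpha t^2/(3m)$, which is at least $-0.22\,t$. Minimizing over $\xi$, we see that the bracket is at least

$$-\kappa^2D\,\frac D{2s}\,(t+t')\ge-1.89^2\cdot0.705\cdot1.024\cdot2.102\,t\ge-5.43\,t.$$

Therefore $D(U'-U)\ge0.0079/t-9.18\,t>0.025$, which proves (3-3).

By (3-2), $U_2>40-1.89>38$. Whenever $U_k>38$, we have $1/t_k>36$, and so $t_k<0.028$. Thus (3-3) holds for all $k\ge2$. Hence $U_k\to\infty$ and $t_k\to0$.

*The inequality $h_X<5/18$.* By orthogonal projection it suffices to treat the Euclidean plane, which we identify with $\mathbb C$. The map $G(z)=\eta+\bar z^2/2$ is a model for $\omega(t)=t$. Take first $\eta=5/18$. Then $m_k\uparrow1/3$ and

$$G(\tfrac13+\zeta)=\tfrac13+\tfrac13\bar\zeta+\tfrac12\bar\zeta^{\,2}.$$

For large $n$ put $\sigma=1/3-m_n$. Follow the chain $0\to m_1\to\dots\to m_n$, and continue through the points $1/3+\zeta$ with

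$$\zeta:\quad-\sigma\ \to\ \sigma\big(-\tfrac14+\tfrac i5\big)\ \to\ -\tfrac{i\sigma}{10}\ \to\ \tfrac{i\sigma}{10}\ \to\ -\tfrac{i\sigma}{10}.$$

We check that every step except $0\to m_1$ satisfies the strict inequality $\nu(p,q)<|p|$. The steps $m_k\to m_{k+1}$ have $\nu=0$. For the next two steps, as $\sigma\to0$, we have $|p|\to1/3$, while $9\nu^2$ tends to $|3\zeta'-\bar\zeta|^2/|\zeta'-\zeta|^2$. This ratio equals $169/241$ and $29/61$, respectively. For a step $iy\to-iy$ with real $y\ne0$,

$$|q-G(p)|^2=\tfrac49y^2+\tfrac14y^4<\tfrac49y^2+4y^4=|p|^2\,|q-p|^2.$$

Fix such an $n$. Now decrease $\eta$ slightly, replace the point $m_1$ by the new value of $\eta$, and keep the other points. All steps remain admissible. The Lemma, with $\lambda$ close to 1, produces a cycle with $\lambda\eta<5/18$. This proves part (b). ∎

We have not determined the exact Hilbert constant. Theorem 3 encloses it in an interval of length less than $0.002$, and separates it from both $h_*$ and $h_{\mathbb R}$.

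## 4 Comparison with the Argyros and Dubin convergence theorems

The theorems of [3],[4],[7] start from the same bound for consecutive steps. In the Rheinboldt scheme [2] it leads to the recurrence

$$u_{k+1}-u_k=\Omega(u_k-u_{k-1},u_k,u_{k-1}),\qquad \Omega(t,s,r)=\frac{\int_r^{r+t}\omega+\omega(r)\,t}{1-\omega(s)},\tag{4-1}$$

with $u_0=0$ and $u_1=\eta$. Dubin assumes that $\psi(\upsilon)=\eta+2(1-\omega(\upsilon))^{-1}\int_0^\upsilon\omega$ has a minimal fixed point $\upsilon_*\in(\eta,R]$. He shows that $\omega(\upsilon_*)<1$, and that the increments of the sequence $\upsilon_{k+1}=\psi(\upsilon_k)$, $\upsilon_0=0$, dominate those of $u_k$. The following statement therefore shows that Theorem 1 contains his theorem, together with its error bounds.

**Proposition.** Suppose that $u_k\le R$ and $\omega(u_k)<1$ for all $k$, and let $u_*=\lim u_k$. Then (C) holds, and

$$r_k\le u_k,\qquad d_k\le u_{k+1}-u_k,\qquad E_k\le u_*-u_k.$$

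*Proof.* We have $d_0=u_1-u_0$. Suppose that $d_j\le u_{j+1}-u_j$ for $j\le k$. Since $r_{j+1}-r_j=d_j-2\delta_j\le d_j$, we get $r_j\le u_j$ for $j\le k+1$. So $r_{k+2}$ is defined, and (2-1) gives

$$(1-\omega(r_{k+1}))\,d_{k+1}=\int_{m_k}^{r_k}\omega+\int_{m_k}^{r_{k+1}}\omega+\omega(r_k)d_k .$$

The two intervals of integration can be shifted to the right so as to fill $[r_k,r_k+d_k]$. Hence $d_{k+1}\le\Omega(d_k,r_{k+1},r_k)\le u_{k+2}-u_{k+1}$. This completes the induction, and $\delta_k\le d_k\to0$ gives (C). The last bound follows by summing the inequalities $E_j-E_{j+1}=\delta_j+\mu_j-\delta_{j+1}\le d_j$ over $j\ge k$. ∎

Even an exact analysis of (4-1) cannot reach our threshold. For $\omega(t)=t$ and $\eta=0.23$, the values $u_2,\dots,u_7$ are approximately $0.2644$, $0.2866$, $0.3035$, $0.3176$, $0.3302$, $0.3424$. Once $u_k$ exceeds $1/3$, the subsequent increments cannot decrease, so the hypothesis of the Proposition fails. By contrast, the test (2-4) with $n=1$ already holds for $\eta=1/4$.

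In the center-Lipschitz case the conditions compare as follows. The first two constants are quoted from [7].

| Result | Admissible values of $l_0\eta$ |
|---|---|
| Argyros [4] | $\le0.1$ |
| Argyros [3] | $\le(2-\sqrt3)/2\approx0.134$ |
| Dubin [7] | $\le3-2\sqrt2\approx0.172$ |
| Theorem 3, Banach spaces (optimal) | $\le h_*=0.2674\ldots$ |
| Theorem 3, Hilbert spaces | $\le0.276$ |
| Theorem 3, real line (optimal) | $\le5/18=0.2777\ldots$ |

To our knowledge, the constants obtained in [5],[6] are below $0.19$. In any case, Theorem 3(a) shows that no constant valid in all Banach spaces under $\Upsilon$ can exceed $h_*$. Criteria which use a full Lipschitz constant $l$ in addition to $l_0$, such as those of [10], rest on a stronger hypothesis and are not subject to this limit.

When $l$ is finite, our bound on $\eta$ is less restrictive than the NK bound as soon as $l_0/l<2h_*\approx0.535$, and in Hilbert spaces as soon as $l_0/l<0.552$. The corresponding ratio in [7] is $6-4\sqrt2\approx0.343$.
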